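# Codimension one foliations with analytic leaves are determined by their normals. Applications in quasiconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous hyperplane field may be tangent to many foliations. It is shown that the smoothness of the leaves is nevertheless an invariant of the field: if one tangent foliation has $C^k$ leaves with continuously varying $k$-jets, then every tangent foliation has $C^k$ leaves with the same jets. If each leaf of one tangent foliation is real analytic, then there is no other tangent foliation. Only continuity is assumed across the leaves, and the field need not be uniquely integrable. Among the Denjoy–Carleman classes, exactly the quasianalytic ones have this property. In higher codimension, uniqueness is obtained when both foliations have analytic leaves. As an application, consider a continuous quasiconvex function on a Banach space whose local minima are global and whose level sets are connected, with piecewise analytic plane sections. Its normal operator determines it among continuous quasiconvex functions, up to a strictly increasing reparametrization.

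**2020 Mathematics Subject Classification.** Primary 57R30, 26B25; Secondary 26E10, 34A12, 49J52

**Keywords and phrases.** Normal cone, quasiconvexity, foliation, envelope, quasianalytic class.

## 1 Introduction

The normal operator $N_f$ of a quasiconvex function $f$ assigns to each point the normal cone to the sublevel set through that point. It goes back to Borde and Crouzeix [5], and Aussel and Daniilidis [1], [2] used it to characterize the main types of quasiconvexity. In [2], functions with the same normal operator are called normally equivalent, and the class of $f$ is described by a pseudoconvexity condition. This class contains $\varphi\circ f$ for every strictly increasing $\varphi$. An example on the real line, where level sets are disconnected, shows that it may contain more. The underlying question is when the normal cones determine the sublevel sets.

They do not always do so. Mas-Colell [13] found distinct continuous convex preferences with the same demand. Nonuniqueness also appears in [6, Example 6.2] and in the work of De Pascale and Pegon [8], which settles the corresponding existence problem. In the language of foliations, Bonatti and Franks [4] constructed, for every finite $r$, a Hölder continuous planar vector field tangent to a continuum of foliations with $C^r$ leaves. The uniqueness results known to us require regularity *across* the level sets, such as the Lipschitz condition on preferences in [13] or conditions of Frobenius type on the field (see [12] e.g.). Conditions of this kind exclude hypersurfaces which cross the level sets while remaining tangent to them.

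In this work we obtain uniqueness from regularity *along* the level sets, even when such hypersurfaces exist. Section 2 contains the main tool: for a continuous family of smooth graphs, an envelope which is a limit of envelopes disjoint from it gains one order of contact. In Section 3 we deduce that a codimension one foliation with continuous leafwise $k$-jets shares these jets with every foliation having the same tangent field. If its leaves are analytic, or belong to a quasianalytic class, it is the only such foliation. In arbitrary codimension we prove uniqueness among foliations whose leaves belong to a given quasianalytic class.

Section 4 returns to normal equivalence, and allows corners. For instance, let $f$ be continuous and quasiconvex on $\mathbb R^n$, $n\ge2$, with all local minima global. If each sublevel set is bounded and semialgebraic, then the continuous quasiconvex functions normally equivalent to $f$ are its continuous strictly increasing reparametrizations. No bound on the degrees and no modulus of continuity is needed. Section 5 shows that uniqueness fails in every non-quasianalytic Denjoy–Carleman class, even for strictly convex sublevel sets.

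Throughout, $M=(M_j)_{j\ge0}$ is a nondecreasing, logarithmically convex sequence with $M_0=1$. A $C^\infty$ function $\phi$ on an open subset of $\mathbb R^d$ belongs to the Denjoy–Carleman class $\mathcal E_M$ if on each compact set there is a constant $A$ such that

$$|\partial^\beta\phi|\le A^{|\beta|+1}\,|\beta|!\,M_{|\beta|}\quad\text{for all multi-indices }\beta. \tag{1}$$

For $M_j\equiv1$ these are the real analytic functions. The class is stable under composition and satisfies the inverse function theorem [3, Section 4], so submanifolds of class $\mathcal E_M$ are well defined. It is *quasianalytic* if a function of the class on a connected open set vanishes identically whenever its Taylor series vanishes at one point. By the Denjoy–Carleman theorem [10, Section 1.3], this happens exactly when $\sum_j M_j/((j+1)M_{j+1})=+\infty$.

## 2 Envelopes of continuous families

Let $\Lambda$ be an interval and $B$ an open ball of $\mathbb R^d$. When $d=1$ we also allow compact intervals $B$. A family $V:(\lambda,x)\mapsto V_\lambda(x)$ of real functions is of *class $C^{k,0}$* if its $x$-derivatives of order at most $k$, including $V$ itself, exist and are continuous on $\Lambda\times B$. Derivatives are never taken with respect to $\lambda$. For a continuous map $a:B\to\Lambda$ we write

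$$V[a](x):=V_{a(x)}(x).$$

**Definition 1.** Let $V$ be of class $C^{1,0}$. A continuous map $a:B\to\Lambda$ is an *envelope* of $V$ if $V[a]$ is differentiable and $\nabla(V[a])=(\nabla V)[a]$. Two envelopes $a,b$ are *disjoint* if $a(x)\ne b(x)$ for all $x\in B$.

Constant maps are envelopes. For $d=1$ and $V$ smooth in both variables, an envelope can move only within the zero set of $\partial_\lambda V$, and Rolle's theorem gives information wherever these zeros accumulate. Proposition 1 replaces that argument when $\partial_\lambda V$ does not exist. We first need a reduction to monotone envelopes.

**Lemma 1.** *If $a$ is an envelope of $V$ on $[t_0,t_1]$, then so is the nondecreasing function*

$$\hat a(t)=\min\Big\{a(t_1),\ \max_{[t_0,t]}a\Big\}.$$

*Proof.* The function $\hat a$ is continuous. It is locally constant outside the closed set $E=\{\hat a=a\}$. Indeed, if $t\notin E$, then either $\max_{[t_0,t]}a>a(t)$ and the running maximum is constant near $t$, or $\max_{[t_0,t]}a>a(t_1)$ and $\hat a=a(t_1)$ near $t$.

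Hence the continuous functions $R=V[\hat a]-V[a]$ and $r=V'[\hat a]-V'[a]$ vanish on $E$ and satisfy $R'=r$ outside $E$. Let $t\in E$ and $s\neq t$, and let $s'$ be the point of $E$ between $t$ and $s$ which is nearest to $s$. Then

$$|R(s)|=|R(s)-R(s')|\le|s-t|\max_{|u-t|\le|s-t|}|r(u)|=o(|s-t|).$$

Thus $R'=r$ on $E$ as well. □

**Proposition 1.** *Let $d=1$ and let $V$ be of class $C^{2,0}$. If an envelope $a$ of $V$ is a uniform limit of envelopes $b_n$, each disjoint from $a$, then $a$ is also an envelope of $V'$.*

*Proof.* Fix $t_0<t_1$ in $B$ and set $L=t_1-t_0$. Let $c$ and $\omega$ be such that $|V''_\lambda(t)-c|\le\omega$ for all $t\in[t_0,t_1]$ and all $\lambda$ between $a(t_0)$ and $a(t_1)$. We shall prove that

$$\big|V'[a](t_1)-V'[a](t_0)-cL\big|\le62\,\omega L. \tag{2}$$

This implies the proposition. Indeed, keep one endpoint $t$ fixed, take $c=V''[a](t)$, and let the other endpoint tend to $t$. Then $\omega$ can be chosen to tend to $0$.

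*Step 1: Reductions.* Subtracting $ct^2/2$ from every $V_\lambda$ does not change the envelopes, so we assume $c=0$. If $a(t_0)=a(t_1)$, then (2) is clear. Otherwise, reversing the orientation of $\Lambda$ if necessary, we assume $a(t_0)<a(t_1)$.

Replace $a$ and $b_n$ on $[t_0,t_1]$ by $\hat a$ and $\hat b_n$. The values of $a$ at $t_0,t_1$ and the uniform convergence are preserved. So is disjointness, since $b_n-a$ has a constant strict sign. Thus we may assume that $a$ and $b_n$ are nondecreasing.

Take $\alpha,\beta$ with $a(t_0)<\alpha<\beta<a(t_1)$, and choose $b=b_n$ whose range contains $[\alpha,\beta]$. Set $P=V'[a]$, $Q=V'[b]$ and

$$Z=\{(p,q)\in[t_0,t_1]^2:\ a(p)=b(q)\in[\alpha,\beta]\}.$$

This compact set does not meet the diagonal. Hence $|p-q|$ has a positive lower bound on $Z$.

*Step 2: A local estimate.* Let $(p,q),(p',q')\in Z$, put $h=|p-q|/5$, and suppose that $0\le p'-p\le h$ and $0\le q'-q\le h$. We claim that

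$$\Theta:=\max\Big\{\max_{[p,p']}|P-P(p)|,\ \max_{[q,q']}|Q-Q(q)|\Big\}\le27\,\omega h. \tag{3}$$

Consider $x\in[p,p']$ and $y\in[q,q']$ with $a(x)=b(y)$. Put $\lambda=a(p)=b(q)$ and $D=V_{a(x)}-V_\lambda$. Since $a$ is an envelope,

$$D(x)=\int_p^x\big(P(t)-V'_\lambda(t)\big)\,dt .$$

As $P(p)=V'_\lambda(p)$, it follows that $|D(x)|\le h(\Theta+\omega h)$. Using the envelope $b$, we get the same bound for $|D(y)|$.

Now $4h\le|x-y|\le6h$. By the mean value theorem, $|D'|\le(\Theta+\omega h)/2$ at some point between $x$ and $y$. Since $|D''|\le2\omega$,

$$\max\{|D'(x)|,|D'(y)|\}\le\tfrac12(\Theta+\omega h)+12\,\omega h .$$

From $P(x)-P(p)=D'(x)+V'_\lambda(x)-V'_\lambda(p)$ and the analogous identity for $Q$, we obtain

$$\max\{|P(x)-P(p)|,\,|Q(y)-Q(q)|\}\le\tfrac12\Theta+\tfrac{27}2\,\omega h .$$

Because $a([p,p'])=b([q,q'])$, every $x\in[p,p']$ and every $y\in[q,q']$ occurs in such a pair. Taking the maximum gives $\Theta\le\frac12\Theta+\frac{27}2\omega h$, which is (3).

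*Step 3: Summation.* Choose $(p_0,q_0)$ and $(\bar p,\bar q)$ in $Z$ with $a(p_0)=\alpha$ and $a(\bar p)=\beta$. We join them by a sequence in $Z$, nondecreasing in both coordinates. Given $(p_i,q_i)$, let $h_i=|p_i-q_i|/5$.

If $\max\{\bar p-p_i,\bar q-q_i\}\le h_i$, we pass to $(\bar p,\bar q)$ and stop. Otherwise set $p^+=\min\{p_i+h_i,\bar p\}$ and $q^+=\min\{q_i+h_i,\bar q\}$.

- If $a(p^+)=b(q^+)$, we pass to $(p^+,q^+)$.
- If $a(p^+)<b(q^+)$, then $p^+<\bar p$, so $p^+=p_i+h_i$. We pass to $(p^+,q')$, where $q'\in[q_i,q^+]$ satisfies $b(q')=a(p^+)$.
- The case $a(p^+)>b(q^+)$ is symmetric.

At every step both coordinates increase by at most $h_i$. Except at the last step, one of them increases by exactly $h_i$. The process therefore terminates, and $\sum_ih_i\le2L+L/5$. Summing (3), we find

$$|V'_\beta(\bar p)-V'_\alpha(p_0)|=|P(\bar p)-P(p_0)|\le60\,\omega L .$$

Hence $|V'_\beta(t_1)-V'_\alpha(t_0)|\le62\,\omega L$. Letting $\alpha\searrow a(t_0)$ and $\beta\nearrow a(t_1)$ proves (2). □

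**Proposition 2.** *Let $B\subset\mathbb R^d$ be an open ball, let $V$ be of class $C^{k,0}$ with $1\le k\le\infty$, and let $\mathcal A$ be a set of pairwise disjoint envelopes of $V$. Consider the property*

$$V[a]\in C^k(B)\quad\text{and}\quad\partial^\beta(V[a])=(\partial^\beta V)[a]\ \text{ for }|\beta|\le k. \tag{4}$$

i) *If $\mathcal A$ has no isolated point for uniform convergence, then (4) holds for every $a\in\mathcal A$.*

ii) *If the elements of $\mathcal A$ extend continuously to $\overline B$, then (4) holds for all but countably many $a\in\mathcal A$.*

*Proof.* i) Suppose that all elements of $\mathcal A$ are envelopes of a family $W$ of class $C^{2,0}$. Let $a\in\mathcal A$, and let $H=(\nabla^2W)[a]$, which is continuous. By Proposition 1, the restriction of $W[a]$ to any segment of direction $v$ has second derivative $\langle Hv,v\rangle$. Thus $\partial_v^2(W[a])=\langle Hv,v\rangle$ in the sense of distributions. By polarization, the distributional Hessian of $W[a]$ is $H$, so $W[a]$ is $C^2$. Since $\partial_i(W[a])=(\partial_iW)[a]$, it follows that $a$ is an envelope of each $\partial_iW$.

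Apply this successively to $W=\partial^\beta V$ for $|\beta|\le k-2$. Every $a\in\mathcal A$ is then an envelope of $\partial^\beta V$ for $|\beta|\le k-1$, and (4) follows.

ii) The space $C(\overline B)$ is separable. Hence all but countably many elements of $\mathcal A$ are condensation points of $\mathcal A$. These form a set without isolated points, to which i) applies. □

**Remark 1.** The closest antecedent of these results known to us is the theorem of Dafermos [7] on the characteristics of continuous solutions of balance laws. For Burgers' equation with a continuous source, it identifies the second derivative of every characteristic, isolated or not. From the third order on, isolated envelopes are true exceptions (Examples 1 and 2 below).

## 3 Foliations with a common tangent field

We work in an open subset of $\mathbb R^n$. The arguments are local, and so apply also to second countable analytic manifolds.

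Let us recall the terminology (see [4], [11] e.g.). A topological foliation $\mathcal F$ of dimension $d$ is of *class $C^{k,0}$* if, near every point and in suitable affine coordinates $\mathbb R^d\times\mathbb R^{n-d}$, it has a chart

$$(\lambda,x)\longmapsto(x,F_\lambda(x)),\qquad(\lambda,x)\in\Lambda\times B,$$

in which the $x$-derivatives of $F$ of order at most $k$ are continuous. Here $\Lambda\subset\mathbb R^{n-d}$ and $B\subset\mathbb R^d$ are open balls, the chart is a homeomorphism onto an open set, and the plaques are the graphs of the $F_\lambda$. By the implicit function theorem with a continuous parameter, one may use any affine coordinates whose second factor is transverse to the leaf.

By a *foliation* we always mean one of class $C^{1,0}$. Its tangent field $T\mathcal F$ is then continuous.

In codimension one, an *integral hypersurface* is a connected, injectively immersed $C^1$ hypersurface which is everywhere tangent to $T\mathcal F$. Fix a countable family of charts covering the domain. Every integral hypersurface is covered by *patches*, that is, graphs of $F[a]$ over a ball $B'$ with rational centre and radius. Here $\overline{B'}\subset B$, and $a$ is continuous on $\overline{B'}$ and is an envelope of $F$ on $B'$. The hypersurface is $C^k$ and has *contact of order $k$* with the leaves exactly when its patches satisfy (4) with $V=F$.

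**Theorem 1.** *Let $\mathcal F$ be a codimension one foliation of class $C^{k,0}$, $1\le k\le\infty$.*

i) *In any family of pairwise disjoint integral hypersurfaces, all but countably many members are $C^k$ and have contact of order $k$ with the leaves of $\mathcal F$ at every point.*

ii) *Every foliation $\mathcal G$ with $T\mathcal G=T\mathcal F$ is of class $C^{k,0}$. At every point, the leaves of $\mathcal F$ and $\mathcal G$ have contact of order $k$.*

*Proof.* i) Otherwise uncountably many members have a patch violating (4). Choose one such patch in each. Uncountably many of them belong to the same chart and the same ball $B'$, which contradicts Proposition 2 ii).

ii) Near a given point, the plaques of $\mathcal G$ are graphs $G_\mu=F[a_\mu]$ over a common ball, with $(\mu,x)\mapsto a_\mu(x)$ continuous. The $a_\mu$ are pairwise disjoint envelopes. On a smaller ball they form a set without isolated points. Proposition 2 i) gives $\partial^\beta G_\mu=(\partial^\beta F)[a_\mu]$ for $|\beta|\le k$, and these functions are continuous in $(\mu,x)$. □

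When regularity is assumed only leaf by leaf, we recover some uniformity from the following lemma.

**Lemma 2.** *Let $F$ be continuous on $\Lambda\times B$, with $B$ open. For $A\in\mathbb N$, let $E_A$ be the set of $\lambda$ such that $F_\lambda$ is $C^\infty$ and satisfies (1) on $B$. Then $E_A$ is closed in $\Lambda$, and every $\partial^\beta F$ is continuous on $E_A\times B$. If the sets $E_A$ cover $\Lambda$, the union of their interiors is dense.*

*Proof.* Let $\lambda_i\in E_A$ converge to $\lambda\in\Lambda$. Then $F_{\lambda_i}\to F_\lambda$ pointwise. By (1) and the Arzelà–Ascoli theorem, all derivatives converge locally uniformly. This proves the first two assertions. The last one is Baire's theorem. □

If every leaf of a foliation is of class $\mathcal E_M$, then the sets $E_A$ cover $\Lambda$ once $B$ is slightly shrunk. We choose the charts in this way.

**Theorem 2.** *Let $\mathcal F$ be a codimension one foliation satisfying one of the following conditions:*

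(A) *every leaf is of class $\mathcal E_M$, where $\mathcal E_M$ is quasianalytic (for instance, every leaf is real analytic);*

(H) *for some finite $k$, $\mathcal F$ is covered by charts of class $C^{k,0}$ in which $\lambda$ is a Hölder function of the point, with exponent $1/k$.*

*Then, in any family of pairwise disjoint integral hypersurfaces, all but countably many members are open pieces of leaves. Moreover, $\mathcal F$ is the only foliation tangent to $T\mathcal F$.*

*Proof.* Being connected, an integral hypersurface is an open piece of a leaf as soon as $a$ is constant on each of its patches.

*Case (A).* Suppose that uncountably many members have a patch on which $a$ is not constant. By Lemma 2, the range of such an $a$ contains an open interval $\Lambda'$ with rational endpoints which lies in some $E_A$. On the open set $a^{-1}(\Lambda')$ the function $a$ takes uncountably many values, so it is not locally constant there. We may thus pass to a smaller patch on which $a$ is nonconstant and takes its values in $\Lambda'$.

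Uncountably many of these patches share the chart, the ball $B'$ and the interval $\Lambda'$. On $\Lambda'\times B'$ the family $F$ is of class $C^{\infty,0}$. By Proposition 2 ii), one of the patches satisfies

$$\partial^\beta(F[a])=(\partial^\beta F)[a]\quad\text{for all }\beta .$$

Since $a$ takes its values in $E_A$, the function $F[a]$ itself satisfies (1). For $x_0\in B'$, it has the same Taylor series at $x_0$ as $F_{a(x_0)}$. Quasianalyticity gives $F[a]=F_{a(x_0)}$ on $B'$. Hence $a$ is constant, a contradiction.

*Case (H).* By Theorem 1 i), it suffices to consider a patch with contact of order $k$. By Taylor's formula, as $x'\to x$,

$$|a(x')-a(x)|\le C\,|F[a](x')-F_{a(x)}(x')|^{1/k}=o(|x'-x|).$$

Thus $a$ is constant.

Finally, let $T\mathcal G=T\mathcal F$, and write the plaques of $\mathcal G$ locally as $F[a_\mu]$. All but countably many $a_\mu$ are constant, and by continuity in $\mu$ all of them are. Hence $\mathcal G=\mathcal F$. □

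In particular, a codimension one foliation of class $C^{\infty,0}$ is determined by its tangent field whenever it has Hölder transverse coordinates, however small the exponent.

In higher codimension, two nearby integral manifolds need not meet the same leaves, and Section 2 does not apply. If both foliations have regular leaves, a product of Lie–Trotter type can be used instead.

**Theorem 3.** *Let $\mathcal F$ and $\mathcal G$ be foliations of arbitrary codimension with $T\mathcal F=T\mathcal G$. If all leaves of both belong to the same quasianalytic class $\mathcal E_M$, then $\mathcal F=\mathcal G$.*

*Proof.* Near a given point choose charts $F_\lambda$ and $G_\mu$ over the same ball $B$, both covering an open neighbourhood $W$ of the point. For $z=(x,F_\lambda(x))=(x,G_\mu(x))\in W$, put

$$u_\beta(z)=\partial^\beta F_\lambda(x),\qquad v_\beta(z)=\partial^\beta G_\mu(x).$$

By Lemma 2, all these functions are continuous on a dense open set $W_0\subset W$. We show by induction that $u_\beta=v_\beta$ on $W_0$. For $|\beta|\le1$ this holds by hypothesis.

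Suppose that $u_\beta=v_\beta=:w$. Fix a coordinate vector $e_i$ of $\mathbb R^d$ and a closed ball $K\subset W_0$ with centre $z_0$. For $z\in K$ and small $h>0$, define $T_hz$ as follows: increase $x_i$ by $h$ along the plaque of $\mathcal G$ through $z$, then decrease $x_i$ by $h$ along the plaque of $\mathcal F$ just reached. This path has length $O(h)$. Integrating along its two parts gives, uniformly on $K$,

$$|T_hz-z|=o(h),\qquad w(T_hz)-w(z)=h\,(v_{\beta+e_i}-u_{\beta+e_i})(z)+o(h).$$

The first estimate uses $u_{e_i}=v_{e_i}$.

Take $h=1/N$ and iterate $N$ times from $z_0$. By the first estimate, all iterates remain within distance $o(1)$ of $z_0$. Summing the second, we get

$$w(T_{1/N}^Nz_0)-w(z_0)\longrightarrow(v_{\beta+e_i}-u_{\beta+e_i})(z_0).$$

The left side tends to $0$ because $w$ is continuous. This completes the induction.

By quasianalyticity, the two plaques through any point of $W_0$ coincide over $B$. By density and continuity, the same holds at every point of $W$. □

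**Remark 2.** We do not know whether, in codimension at least two, the assumption on the leaves of $\mathcal G$ can be dropped.

## 4 Normal equivalence and sublevel sets

In this section $X$ is a Banach space of dimension at least two, and $U\subset X$ is open and convex. For a continuous quasiconvex function $f:U\to\mathbb R$ we set $S_\lambda=\{f\le\lambda\}$, $S^-_\lambda=\{f<\lambda\}$ and

$$N_f(x)=\{x^*\in X^*:\ \langle x^*,x'-x\rangle\le0\ \text{ for all }x'\in S_{f(x)}\}.$$

For quasiconvex functions, all the abstract normal operators of [2] reduce to this one. We shall use the following condition from [2]:

(a) every local minimum of $f$ is global.

**Definition 2.** A level $\lambda\in\,]\inf f,\sup f[$ is *piecewise of class $\mathcal E_M$* if, for every two-dimensional affine plane $\Pi$ meeting $S^-_\lambda$, the set $\Pi\cap\{f=\lambda\}$ is a curve of class $\mathcal E_M$ near all but countably many of its points. For $M_j\equiv1$ the level is called *piecewise analytic*.

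In $\mathbb R^n$, a level is piecewise analytic whenever $S_\lambda$ is polyhedral, semialgebraic or subanalytic. Indeed, a subanalytic curve is analytic outside a locally finite set.

**Lemma 3.** *Let $f,g:U\to\mathbb R$ be continuous and quasiconvex, with $N_f=N_g$. Assume that $f$ satisfies* (a), *and let $f(x_0)>\inf f$. There are a point $z$, a topological decomposition $X=H\oplus\mathbb Re$ with $e=x_0-z$, an open ball $B\subset H$ centred at $0$, and an open interval $\Lambda\ni f(x_0)$ such that, writing $(w,y)$ for $z+w+ye$:*

i) *For $(\lambda,w)\in\Lambda\times B$ we have $f(w,0)<\lambda$, and the equation $f(w,y)=\lambda$ has a unique solution $y=F_\lambda(w)$ in $]0,2[$. The function $F$ is continuous, strictly increasing in $\lambda$ and concave in $w$. The graphs of the $F_\lambda$ fill an open neighbourhood $W$ of $x_0$.*

ii) *In $W$, the function $g$ is strictly increasing in $y$. Near each point of $W$, its level sets are the graphs of a continuous family of concave functions $G_\mu$. Wherever $F_\lambda(w)=G_\mu(w)$, these two functions have the same directional derivatives at $w$.*

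*Proof.* By (a), each point of level $\lambda>\inf f$ lies in the closure of the open convex set $S^-_\lambda$. Consequently,

$$f(p)<f(q)\ \Longrightarrow\ f<f(q)\ \text{ on }[p,q[. \tag{5}$$

Choose $z\in S^-_{f(x_0)}$ so close to $x_0$ that $z+2e\in U$, and let $H$ be a closed complement of $\mathbb Re$. Quasiconvexity and (5) give $f(z)<f(x_0)<f(z+2e)$. Choose $B$ and $\Lambda$ so that $f(w,0)<\inf\Lambda$ and $f(w,2)>\sup\Lambda$ for $w\in B$. Again by quasiconvexity and (5), $f(w,\cdot)$ is strictly increasing once it exceeds $f(w,0)$. This gives i), with $S_\lambda$ equal to the hypograph of $F_\lambda$ in $B\times\,]0,2[$.

Let $x=(w,y)\in W$. Separating $x$ from $S^-_{f(x)}$, which contains $(w,0)$, we obtain $x^*\in N_f(x)$ with $\langle x^*,e\rangle>0$. Since $x^*\in N_g(x)$, we have $g(x+se)>g(x)$ for $s>0$. So $g$ is strictly increasing in $y$, and its level sets are locally a continuous family of graphs $G_\mu$. These are concave because $g$ is quasiconvex.

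A functional $\xi\in H^*$ is a supergradient of $F_{f(x)}$ at $w$ if and only if $(-\xi,1)\in N_f(x)$, and likewise for $G_{g(x)}$ and $N_g(x)$. These two continuous concave functions therefore have the same supergradients at $w$, hence the same directional derivatives. □

**Theorem 4.** *Let $\mathcal E_M$ be quasianalytic, and let $f:U\to\mathbb R$ be a continuous quasiconvex function satisfying* (a). *Assume that the levels which are piecewise of class $\mathcal E_M$ form a residual subset of $]\inf f,\sup f[$. Let $g:U\to\mathbb R$ be continuous and quasiconvex, with $N_g=N_f$. Then:*

i) *$g$ is constant on each connected component of each level set of $f$;*

ii) *if the level sets of $f$ are connected, then $g=\varphi\circ f$ for a continuous strictly increasing function $\varphi:f(U)\to\mathbb R$.*

*Proof.* *Step 1: $g$ is locally constant on $\{f=\lambda_0\}$ for every $\lambda_0>\inf f$.*

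Apply Lemma 3 at a point $x_0$ of this level set, and fix $v\in B\setminus\{0\}$. For $(\lambda,t)\in\Lambda\times[0,1]$ put

$$V_\lambda(t)=F_\lambda(tv),\qquad\Gamma_\lambda(t)=g(tv,V_\lambda(t)).$$

It suffices to show that $\Gamma_{\lambda_0}$ is constant. Suppose it is not. Then $\Gamma_\lambda$ is nonconstant for all $\lambda$ in an open interval $\Lambda'\subset\Lambda$.

For an open interval $J\subset\,]0,1[$ with rational endpoints and for $A\in\mathbb N$, let $E_{J,A}$ be the set of $\lambda\in\Lambda'$ such that $V_\lambda$ is $C^\infty$ and satisfies (1) on $J$, and

$$\sup_J\Gamma_\lambda-\inf_J\Gamma_\lambda\ge1/A. \tag{6}$$

By Lemma 2 and the continuity of $\Gamma$, this set is closed in $\Lambda'$.

Let $\lambda\in\Lambda'$ be piecewise of class $\mathcal E_M$. The plane $\Pi=z+\mathbb Rv+\mathbb Re$ meets $S^-_\lambda$, and the concave function $V_\lambda$ has no vertical tangent over $]0,1[$. So the rational intervals on which $V_\lambda$ satisfies (1) for some $A$ cover $[0,1]$ up to a countable set. If $\Gamma_\lambda$ were constant on each of them, its range would be countable, and $\Gamma_\lambda$ would be constant. Hence $\lambda$ belongs to some $E_{J,A}$.

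By Baire's theorem, one of the sets $E_{J,A}$ contains an open interval $\Lambda''$. By Lemma 2, the graphs of $V_\lambda$ over $J$, for $\lambda\in\Lambda''$, form a foliation of an open subset of $\Pi$, with leaves of class $\mathcal E_M$. By Lemma 3 ii), the level curves of $g$ in this open set are differentiable and have the same continuous slope field. They therefore form a foliation with the same tangent field. By Theorem 2, the two foliations coincide. Thus $\Gamma_\lambda$ is constant on $J$ for $\lambda\in\Lambda''$, contrary to (6).

*Step 2: $g$ is constant on $\operatorname{Argmin}f$.*

Suppose that $x,x'$ minimize $f$ and that $g(x)<\mu<g(x')$. The convex set $\{g\le\mu\}$ contains $x$ in its interior and has a boundary point $x''\in\,]x,x'[$, with $g(x'')=\mu$. A supporting functional at $x''$ gives $x^*\in N_g(x'')=N_f(x'')$ with $\langle x^*,x'-x''\rangle>0$. Then $f(x')>f(x'')$, which is impossible. Steps 1 and 2 prove i).

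*Step 3.* If the level sets are connected, i) gives $g=\varphi\circ f$ for some $\varphi$. Along the line $w=0$ of Lemma 3, both $f$ and $g$ are continuous and strictly increasing near $x_0$. Hence $\varphi$ is continuous and strictly increasing on the interval of nonminimal values of $f$.

Suppose that $f$ is nonconstant and attains its minimum. On a segment from a minimizer to a nonminimizer, let a point approach the last minimizer from outside $\operatorname{Argmin}f$. By the continuity of $f$ and $g$, the monotone limit of $\varphi$ at $\min f$ equals $\varphi(\min f)$. This proves ii). □

A *slab* is the closed region between two distinct parallel closed hyperplanes. On the whole space, slabs are the only obstruction to the connectedness required in ii).

**Corollary 1.** *Let $U=X$, let $f$ satisfy the assumptions of Theorem 4, and suppose that no sublevel set of $f$ is a slab. Then the continuous quasiconvex functions normally equivalent to $f$ are exactly the functions $\varphi\circ f$, with $\varphi:f(X)\to\mathbb R$ continuous and strictly increasing.*

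*Proof.* We only need to check that the level sets are connected. The set $\operatorname{Argmin}f$ is convex. Let $\lambda>\inf f$ be a value of $f$, and assume that $0\in S^-_\lambda$. By (a), $S_\lambda$ is the closure of $S^-_\lambda$ and its boundary is $\{f=\lambda\}$.

Let $p$ be the gauge of $S_\lambda$ and $K=\{p=0\}$. The level set is the image of $X\setminus K$ under the continuous map $x\mapsto x/p(x)$. Now $X\setminus K$ is the union of the open half-spaces $\{x^*>0\}$, where $x^*\ne0$ belongs to the polar cone of $K$. Two such half-spaces meet unless they are opposite. So their union is connected unless the polar cone is a line. In that case $K$ is a hyperplane and $S_\lambda$ is a slab. □

In $\mathbb R^n$, with the Clarke normal cone, quasiconvexity of the competing continuous function is automatic by [2, Theorem 1].

Under finite smoothness, normal equivalence still preserves the jets of the level sets.

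**Theorem 5.** *Let $X=\mathbb R^n$, and let $f,g:U\to\mathbb R$ be continuous and quasiconvex, with $N_f=N_g$. Assume that $f$ satisfies* (a) *and that its level sets define a foliation of $\{f>\inf f\}$ of class $C^{k,0}$, $1\le k\le\infty$. Then the level sets of $g$ define a $C^{k,0}$ foliation of the same open set, and the two foliations have contact of order $k$ everywhere. If moreover $k<\infty$ and $f$ is locally Hölder of exponent $1/k$ on this set, then both conclusions of Theorem 4 hold.*

*Proof.* By Lemma 3, the level sets of $g$ define a foliation with the same tangent field. Theorem 1 ii) gives the first assertion. Under the Hölder assumption, the charts of Lemma 3 satisfy (H), so Theorem 2 replaces Step 1 of the proof of Theorem 4. Steps 2 and 3 are unchanged. □

We also obtain recoverability of preferences without the Lipschitz condition of [13]. For a utility function $u$ on $U=\,]0,+\infty[^n$, the *demand* at prices $p\in U$ and income $m>0$ is the set of maximizers of $u$ on $\{x\in U:\langle p,x\rangle\le m\}$.

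**Corollary 2.** *Let $u,v$ be continuous quasiconcave functions on $]0,+\infty[^n$, $n\ge2$, strictly increasing in each variable. Suppose that all levels of $-u$ are piecewise analytic. If $u$ and $v$ have the same demand, then they represent the same preference.*

*Proof.* By strict monotonicity, $-u$ has no local minimum, and every nonzero element of $N_{-u}(x)$ has the form $-p$ with $p\in U$. Moreover, $-p\in N_{-u}(x)$ if and only if $x$ is demanded at $(p,\langle p,x\rangle)$. The same holds for $v$, so $N_{-u}=N_{-v}$.

Each ray from the origin in $U$ meets each level set of $u$ at exactly one point, which depends continuously on the ray. The level sets are thus connected, and Theorem 4 ii) applies. □

## 5 Optimality of the assumptions

We now show that neither quasianalyticity nor the exponent $1/k$ can be weakened. The construction inserts length along a Cantor set of tangencies. This device is known, and follows the pattern of [4]. We add the estimates needed to match Theorems 2, 4 and 5.

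**Theorem 6.** *Let $n\ge2$. In each of the cases below there are continuous functions $f_\theta:\mathbb R^n\to\mathbb R$, $\theta\ge0$, with strictly convex sublevel sets, connected level sets and no local minimum. They all have the same normal operator, and no two of them have a level set in common.*

i) *Given a class $\mathcal E_M$ which is not quasianalytic, the level sets of each $f_\theta$ form a $C^{\infty,0}$ foliation with leaves of class $\mathcal E_M$.*

ii) *Given $2\le k<\infty$ and $0<\alpha<1/k$, the level sets of each $f_\theta$ form a $C^{k,0}$ foliation, and $f_0$ is locally Hölder of exponent $\alpha$.*

*Proof.* Let $K$ be the union of the integer translates of the triadic Cantor set. Let $c$ be the Cantor function, extended by $c(t+1)=c(t)+1$. In case i) put $k=\infty$.

*Step 1: The construction.* Suppose that $\rho$ is a $1$-periodic function of class $C^{k-1}$ with $|\rho'|\le1$, positive outside $K$, and vanishing on $K$ together with its derivatives of order at most $k-1$. Set

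$$\psi_0(t)=\int_0^t\rho,\qquad h_\theta(t)=t+\theta c(t),\qquad\psi_\theta=\psi_0\circ h_\theta^{-1}.$$

These are increasing homeomorphisms of $\mathbb R$. The map $h_\theta$ translates each gap of $K$, and $\psi_0^{(j+1)}$ vanishes on $K$ for $0\le j<k$. Integrating gap by gap, we get

$$\int_{h_\theta(s)}^{h_\theta(t)}\psi_0^{(j+1)}\circ h_\theta^{-1}=\psi_0^{(j)}(t)-\psi_0^{(j)}(s).$$

Hence $\psi_\theta$ is $C^k$ and

$$\psi_\theta^{(j)}=\psi_0^{(j)}\circ h_\theta^{-1}\qquad(j\le k). \tag{7}$$

For $(x,y)\in\mathbb R^{n-1}\times\mathbb R$, write $\zeta=y+|x|^2$ and define

$$f_\theta(x,y)=\psi_\theta^{-1}(\zeta)-x_1 .$$

This function is strictly increasing in $y$. Its sublevel sets are $\{y\le\psi_\theta(x_1+\lambda)-|x|^2\}$, and they are strictly convex because $|\psi_\theta''|\le1$. The normal cone at $(x,y)$ is generated by

$$\big(2x-\psi_\theta'(\psi_\theta^{-1}(\zeta))\,e_1,\ 1\big),$$

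which by (7) does not depend on $\theta$. Finally,

$$f_{\theta'}-f_\theta=(\theta'-\theta)\,c(\psi_0^{-1}(\zeta)),$$

and $\zeta$ takes every real value on each level set of $f_\theta$. So for $\theta'\ne\theta$, the function $f_{\theta'}$ is constant on none of them. It remains to choose $\rho$.

*Step 2: Case i).* We use [10, Theorem 1.3.5]: if $a_0\ge a_1\ge\dots>0$ is summable, there is a smooth function $u\ge0$ of integral $1$, supported in $[0,\sum_ja_j]$, with $|u^{(j)}|\le2^j/(a_0\cdots a_j)$.

Take $a_0=\varepsilon$ and $a_j=\min\{\varepsilon,\,2M_{j-1}/(jM_j)\}$ for $j\ge1$. Since $\mathcal E_M$ is not quasianalytic, $\sum_ja_j$ is finite and tends to $0$ with $\varepsilon$. Only finitely many terms are affected by the truncation. After multiplying by a positive constant, we obtain nonzero functions $u\ge0$ with arbitrarily short support and $|u^{(j)}|\le j!\,M_j$ for all $j$.

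Choose a sequence $(u_i)_{i\ge1}$ of translates of such functions, supported in $[0,1]\setminus K$, whose positivity sets cover $[0,1]\setminus K$. Let $\rho$ be the periodic extension of $M_1^{-1}\sum_i2^{-i}u_i$. It has the properties required in Step 1, and by (7) every $\psi_\theta$ belongs to $\mathcal E_M$.

*Step 3: Case ii).* Put $\sigma=1/\alpha-1>k-1$. Let $\rho=0$ on $K$, and on each gap $]t_0,t_1[$ let

$$\rho(t)=\varepsilon\left(\frac{(t-t_0)(t_1-t)}{t_1-t_0}\right)^\sigma .$$

With $\delta(t)=\operatorname{dist}(t,K)$, we have $\rho\ge\varepsilon(\delta/2)^\sigma$, and $|\rho^{(j)}|\le C\varepsilon\delta^{\sigma-j}$ outside $K$ for $j\le k-1$. Thus $\rho$ has the properties required in Step 1 when $\varepsilon$ is small.

An interval of length $\ell\le1$ contains a triadic interval of length at least $\ell/6$, whose open middle third misses $K$. Hence $\psi_0(t+\ell)-\psi_0(t)\ge c_0\ell^{\sigma+1}$ for some constant $c_0>0$. It follows that $\psi_0^{-1}$, and therefore $f_0$, is locally Hölder of exponent $\alpha$. □

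**Example 1.** Let $\psi(s)=s-\sin s$, and define on $\mathbb R^2$

$$f(x,y)=\psi^{-1}(y+x^2)-x .$$

The level sets are the concave analytic graphs $y=\psi(x+\lambda)-x^2$, so Corollary 1 applies. Yet each parabola $y=2\pi j-x^2$, $j\in\mathbb Z$, crosses every level set, with contact of order exactly two. Thus the tangent field is not uniquely integrable, and infinitely many exceptional hypersurfaces can occur in Theorems 1 and 2. No strictly increasing reparametrization of $f$ is locally Lipschitz, since it would have zero derivative along these parabolas.

This example also shows that the continuity of $g$ in Theorem 4 cannot be relaxed to lower semicontinuity. Let $g=f+1$ on $\{y+x^2>0\}$ and $g=f$ elsewhere. Its sublevel sets are $\{y\le\tilde\psi(x+\lambda)-x^2\}$, where

$$\tilde\psi(s)=\begin{cases}\psi(s)&\text{if }s\le0,\\0&\text{if }0\le s\le1,\\\psi(s-1)&\text{if }s\ge1.\end{cases}$$

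These sets are closed and convex, and $N_g=N_f$. However, $g$ is not a function of $f$.

**Example 2.** An exceptional integral curve need not be $C^3$, even when the leaves are polynomial graphs. Let $\gamma\in C^2(\mathbb R)$ have a strictly increasing second derivative, and let $F_\lambda$ be its Taylor polynomial of degree two at $\lambda$. As in the Tait–Kneser theorem (see [9]),

$$F_\mu(x)-F_\lambda(x)=\frac12\int_\lambda^\mu(x-s)^2\,d\gamma''(s)>0\qquad(\lambda<\mu).$$

The graphs of the $F_\lambda$ therefore form a $C^{\infty,0}$ foliation of an open set. The graph of $\gamma$ is an integral curve, although $\gamma''$ need not be differentiable.
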